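# Reading the Training Set off Dead ReLU Neurons: Exact Recovery and a Sharp Width Threshold for Correlated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a one-hidden layer ReLU network which has learnt a single neuron perfectly still stores its training inputs, in the hidden neurons that have died. For gradient flow from a small random initialisation on correlated inputs, we characterise the inputs whose directions can be recovered exactly from the final parameters, with no knowledge of the initial ones. For $n$ Gaussian inputs centred at the teacher in dimension $d$, recovery has an all-or-nothing threshold at width $2nd$, and at a larger polynomial width it is achieved by an efficient algorithm. Finally we show that, for such inputs, efficient approximate recovery persists for mini-batch gradient descent from a balanced initialisation of any scale, whatever the labels.

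## 1 Introduction

Publishing the parameters of a neural network may amount to publishing the data on which it was trained. This is usually attributed to memorisation, which suggests that a network that has found the simple rule behind its labels should be safe to release. Testing that suggestion rigorously requires a setting in which the outcome of training is known neuron by neuron.

**Reconstruction from implicit bias.** Haim et al. (2022) recovered training images by inverting the optimality conditions that the implicit bias of gradient flow imposes on a classifier. Guarantees for this approach exist for univariate inputs (Smorodinsky et al., 2024) and for polynomial activations (Shen et al., 2026). For ReLU networks in general, however, the conditions can have many spurious solutions (Refael et al., 2025). A second group of guarantees concerns kernel and random features models, in which no features are learnt (Loo et al., 2024; Iurada et al., 2025; Tansley et al., 2026).

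**Learning a neuron.** Chistikov, Englert and Lazić (2023), henceforth CEL, analysed a regression task in which there seems to be nothing to invert. The labels come from a teacher ReLU neuron whose angle with every input is below $\pi/4$. As the initialisation scale vanishes, the trained network tends to one of rank 1 that computes the teacher. Even at a small positive scale, it equals the teacher on the whole cone generated by the inputs.

**Dead neurons.** In that analysis, each initially active neuron with a negative last-layer weight loses its active inputs one at a time, and stops at the instant when it loses the last. It plays no further part in the training. We ask: *where do these neurons die, and what do their positions reveal?* The starting observation is that each of them ends exactly orthogonal to one training input. It therefore records a linear equation satisfied by that input, although not which input this is.

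**Our contributions.** Throughout, the adversary sees the trained parameters but not the initial ones.

- We prove that, apart from computing the teacher and being balanced, the trained network satisfies **no constraints other than these equations**, in the sense of absolute continuity.
- We deduce a **dichotomy**. An input on whose boundary at least $d$ neurons die is recovered exactly, with no false positives. An input with at most $d-2$ such neurons cannot be recovered exactly by any method, even one that is given all the other inputs. At large width, the exposed inputs are precisely the **extreme rays** of the data cone.
- For Gaussian inputs centred at the teacher, with $n$ polynomial in $d$, we locate a **sharp threshold at width $2nd$**. Above it every input is exposed, and below it none is.
- At polynomial width we give an **efficient algorithm** that recovers all those inputs exactly.
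- We show that dead neurons also leak in discrete time. For **mini-batch gradient descent**, with arbitrary labels, any initialisation scale and almost any learning rate, all the inputs can be recovered efficiently up to a vanishing error.

To our knowledge, no sharp threshold for reconstruction from a trained network was known before. The appendix contains a fuller comparison with earlier work, and all the proofs.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\overline v=v/\|v\|$, and let $v^\perp$ be the hyperplane orthogonal to $v$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Network and initialisation.** The network of width $m$ is
$$h_\theta(x)=\sum_{j=1}^m a_j\max\{w_j^\top x,0\},\qquad \theta=(a,W),\quad W=(w_1,\dots,w_m).$$
It starts from $w_j^0=\lambda z_j$ and $a_j^0=s_j\|w_j^0\|$. The scale $\lambda>0$ is deterministic. The vectors $z_j\sim\mathcal N(0,I_d)$ and the uniform signs $s_j$ are independent of each other and of the data.

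**Data.** The inputs are $x_1,\dots,x_n\in\mathbb R^d\setminus\{0\}$, and $H=\frac1n\sum_i x_ix_i^\top$. Except in Section 8, the labels are $y_i=\max\{v^{*\top}x_i,0\}$ for a fixed unit teacher $v^*$. Let $I_+(w)=\{i: w^\top x_i>0\}$. We split the neurons into
$$J_0=\{j: I_+(z_j)=\emptyset\},\qquad J_\pm=\{j\notin J_0: s_j=\pm1\}.$$

**Gradient flow.** Both layers follow the gradient flow of $\frac1{2n}\sum_i(y_i-h_\theta(x_i))^2$. As in CEL, a neuron that has deactivated stays fixed, in agreement with the usual choice of $0$ for the derivative of the ReLU at $0$. In the runs considered below, $a_j^t=s_j\|w_j^t\|\ne0$, and for almost all $t$
$$\frac{\mathrm dw_j^t}{\mathrm dt}=\frac{s_j\|w_j^t\|}{n}\sum_{i\in I_+(w_j^t)}r_i^t\,x_i,\qquad r_i^t=y_i-h_{\theta^t}(x_i).\tag{1}$$

**Exact recovery.** To recover $x_i$ exactly means to find its direction $\overline x_i$. This determines $x_i$ if the inputs are normalised or have a constant bias coordinate.

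## 3 Assumptions

**Assumption 1.** We have $d>1$. The inputs span $\mathbb R^d$, have distinct directions, and satisfy $\angle(v^*,x_i)<\pi/4$. The eigenvalues of $H$ are simple, and none of its eigenvectors is orthogonal to $v^*$.

We call a run *regular* if Assumption 1 and the remaining hypotheses of CEL hold (their Assumptions 1 and 2, with $\varepsilon=1/4$). These require that $J_+\neq\emptyset$, that $(z_j)_j$ avoids a null set, and that
$$\lambda\le\bigl(m\,n^{9n\Delta^2/\delta^3}\bigr)^{-12}.$$
Here $\Delta=\max\{1,\max_i\|x_i\|,\max_j\|z_j\|\}$, and $\delta\in(0,1]$ is their measure of the non-degeneracy of the inputs and the unscaled initialisation, which is at most $\min_i\|x_i\|$. Neither depends on $\lambda$.

Let $\mathcal E$ be the event that the run is regular. Under Assumption 1 we have $\lim_{\lambda\to0}\Pr[\mathcal E]\ge1-(3/4)^m$.

The following collects what we use from CEL (their Lemmas 3–5 and Theorems 6–7, in the detailed forms established in their appendix). Let $T_1=\ln(1/\lambda)/(4\|Hv^*\|)$.

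**Proposition 1 (CEL).** *In every regular run:*

1. *the neurons in $J_0$ never move;*
2. *$|h_{\theta^t}(x_i)|\le4m\Delta^3\lambda^{3/2}\le\lambda y_i$ for all $i$ and all $t\le T_1$;*
3. *for $j\in J_+\cup J_-$, the inputs with $s_jz_j^\top x_i<0$ reach the activation boundary of neuron $j$ once each, at distinct times in $(0,T_1)$, and no other input meets it; after the last of these crossings, the neuron is constant if $j\in J_-$, and strictly active on all inputs if $j\in J_+$;*
4. *$\theta^\infty=\lim_{t\to\infty}\theta^t$ exists, $\sum_{j\in J_+}\|w_j^\infty\|w_j^\infty=v^*$, and each $w_j^\infty$ with $j\in J_+$ is non-zero and within angle $\pi/16$ of $v^*$.*

Sections 6–8 concern the centred scheme from the experiments of CEL, with $d\to\infty$.

**Assumption 2.** The inputs are independent samples from $\mathcal N(v^*,\frac\rho dI_d)$, and $d\le n\le d^K$, for constants $\rho>0$ and $K\geq 1$.

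Put $\beta=d^{-1/3}$. By Gaussian and chi-squared tail bounds, with probability $1-o(1)$,
$$|v^{*\top}x_i-1|\le\beta\quad\text{and}\quad\bigl|x_i^\top x_k-1-\rho\mathbf 1_{i=k}\bigr|\le\beta\qquad\text{for all }i,k.\tag{2}$$
If $\rho<1$, then Assumption 1 also holds with probability $1-o(1)$, so the next assumption can be met.

**Assumption 3.** We have $\rho<1$ and $m\to\infty$, and $\lambda$ is small enough that $\Pr[\mathcal E]\to1$.

## 4 Where the neurons die

In a regular run, each $w_j^\infty$ with $j\in J_-$ is orthogonal to exactly one input $x_{\iota_j}$, and has negative inner products with the others. We call $j$ a *witness* of that input, and write $N_i$ for the number of witnesses of $x_i$.

The *type* of a regular run consists of the signs, the sets $J_0,J_+,J_-$, and the indices $\iota_j$. The type confines $W^\infty$ to the manifold
$$\mathcal Z=\mathcal V\times\prod_{j\in J_-}x_{\iota_j}^\perp\times(\mathbb R^d)^{J_0},\qquad\mathcal V=\Bigl\{(w_j)\in(\mathbb R^d\setminus\{0\})^{J_+}:\sum_j\|w_j\|w_j=v^*\Bigr\}.$$
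The neurons interact throughout the training, and those in $J_+$ are squeezed into a narrow bundle. Nevertheless no further constraint appears.

**Lemma 2.** *Fix a dataset and a type. For every set $\mathcal A\subseteq\mathcal Z$ of zero volume in $\mathcal Z$, the probability that the run is regular, has that type, and satisfies $W^\infty\in\mathcal A$ is zero.*

The proof runs the training backwards. The only information that a neuron loses by dying is the time of its death.

## 5 Exposed and hidden inputs

Let $\mathcal R(\theta)$ be the set of lines through the origin that are orthogonal to at least $d$ hidden neurons with negative last-layer weights. It is determined by $\theta$ alone. The line $\mathbb Rx_i$ gives $\overline x_i$, because the longest neuron of $\theta^\infty$ is active on all inputs (see the proof of Theorem 8).

**Theorem 3.**

1. *Almost surely on $\mathcal E$, we have $\mathcal R(\theta^\infty)=\{\mathbb Rx_i:N_i\ge d\}$.*
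2. *Suppose the dataset is random and that, given the other inputs, $\overline x_i$ has a density on the sphere. Then every measurable, possibly randomised, function $\widehat x$ of $\theta^\infty$, $v^*$, $\lambda$ and the other inputs satisfies*
$$\Pr[\mathcal E,\ N_i\le d-2,\ \widehat x=\overline x_i]=0.$$
3. *If moreover $\widehat x$ is not given the neurons in $J_-$, then $\Pr[\mathcal E,\ \widehat x=\overline x_i]=0$ at every width.*

Part 3 says that pruning the dead neurons, which changes no output on the data cone, rules out exact recovery altogether.

Which inputs acquire witnesses is a geometric matter. Let
$$\kappa_i=\max_{\|u\|=1}\min\Bigl\{u^\top\overline x_i,\ \min_{k\ne i}\bigl(-u^\top\overline x_k\bigr)\Bigr\}.$$

**Proposition 4.** *For every dataset that satisfies Assumption 1:*

1. *if $x_i\in\operatorname{cone}\{x_k:k\ne i\}$, then $N_i=0$ in every regular run;*
2. *otherwise $\kappa_i>0$, and $m\ge8d(4n)^{1/\kappa_i^2}$ implies $\Pr[\mathcal E,\ N_i<d]\le e^{-d/4}$;*
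3. *$m\ge8nd$ implies $\Pr[\mathcal E,\ \max_iN_i<d]\le e^{-nd/4}$.*

Thus width $8nd$ exposes at least one input of any such dataset, and polynomial width exposes any input that is separated from the rest by a constant margin.

## 6 Threshold on the width

**Theorem 5.** *Under Assumptions 2 and 3, the following hold for every fixed $\epsilon>0$.*

1. *If $m\ge(2+\epsilon)nd$, then $\mathcal R(\theta^\infty)=\{\mathbb Rx_1,\dots,\mathbb Rx_n\}$ with probability $1-o(1)$.*
2. *If $m\le(2-\epsilon)nd$, then every estimator that maps $(\theta^\infty,v^*,\lambda)$ to a finite or countable list of unit vectors has probability $o(1)$ of listing even one $\overline x_i$.*

The constant has a simple origin. Half of the neurons die, each contributes one equation, and each direction has $d-1$ unknowns. The work lies in showing that the equations are shared evenly among the inputs. A dying neuron may lose polynomially many inputs on its way, but we show that the last one nearly maximises $z_j^\top x_i$.

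## 7 Efficient reconstruction

Computing $\mathcal R(\theta^\infty)$ from its definition takes exponential time, because the witnesses are unlabelled. We avoid the search by using the neurons in $J_0$, which were dead from the start. They form a Gaussian sample conditioned on lying in the polar cone of the data.

Let $V=v^{*\perp}$ and $\xi_i=x_i/(v^{*\top}x_i)-v^*\in V$. Fix the constants
$$D=3K+4,\qquad\ell=\lceil3(K+D)\rceil+1,\qquad p=2\ell+1,$$
$$A=(1+\rho)(3K+p+D),\qquad C=p+2D+2A(1+1/\rho)+1.$$
Let $\tau=\sqrt{2A\ln d}$, and let $\mathsf{He}(u)=(-1)^pe^{\|u\|^2/2}\,\nabla^pe^{-\|u\|^2/2}$ be the Hermite tensor of order $p$ on $V$.

**Spectral stage.**

1. For each $j\in J_0$ with $s_j=1$, multiply $\overline z_j$ by a fresh $\chi_d$-distributed length. Write the result as $u_j-f_jv^*$ with $u_j\in V$.
2. Form $\widehat{\mathsf T}=-\frac2m\sum_j\mathbf 1_{f_j\ge\tau}\,\mathsf{He}(u_j)$, summing over those $j$.
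3. Contract one index of $\widehat{\mathsf T}$ with a standard Gaussian $g\in V$, obtaining a symmetric matrix $\widehat M$ on $V^{\otimes\ell}$.
4. For each of the $n$ eigenvalues of largest modulus, view its eigenvector as a matrix in $V\otimes V^{\otimes(\ell-1)}$. Output the leading left singular vector $\widehat\xi$, oriented so that $g^\top\widehat\xi$ has the sign of the eigenvalue.

The cut-off $\tau$ selects a region in which a random neuron is far more likely to be excluded from the polar cone by one input than by two. The moment tensor then splits into one term per input.

**Lemma 6.** *Suppose that (2) holds, $n\le d^K$ and $m\ge d^C$. With probability $1-o(1)$, the outputs can be indexed so that $\|\widehat\xi_i-\overline\xi_i\|\le1/d$ for all $i$.*

**Exact stage.** For each output $\widehat\xi_i$, solve the linear program
$$\text{maximise }\widehat\xi_i^{\,\top}\xi\ \text{ over }\xi\in V\quad\text{subject to}\quad\overline w_j^{\infty\top}(v^*+\xi)\le0\ \text{ whenever }a_j^\infty<0.\tag{3}$$

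**Lemma 7.** *Under Assumptions 2 and 3 with $m\ge d^C$, the following holds with probability $1-o(1)$, for all $i$ and all unit $\widehat\xi_i\in V$ within $1/d$ of $\overline\xi_i$. The point $\xi_i$ is the unique solution of (3). Moreover, any point that violates each constraint by at most $\epsilon$, and falls short of the optimum by at most $\epsilon$, is within $d\epsilon$ of $\xi_i$.*

**Theorem 8.** *Under Assumptions 2 and 3 with $m\ge d^C$, there is a randomised algorithm which, given $\theta^\infty$, $n$, $K$ and $\rho$, outputs exactly $\{\overline x_1,\dots,\overline x_n\}$ with probability $1-o(1)$. It performs polynomially many arithmetic operations and spectral decompositions of polynomial size, and solves $n$ linear programs with $d-1$ variables and at most $m$ constraints.*

By the last part of Lemma 7, approximate solutions of the linear programs suffice for any desired number of digits.

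## 8 Gradient descent

In discrete time a dying neuron steps over the boundary, so the exact equations are lost. However, discretisation also destroys the balance of every neuron that has ever been active, and this identifies $J_0$.

Let the labels be arbitrary real numbers, and let $\mathcal B_1,\dots,\mathcal B_t$ be non-empty batches that together cover $[n]$. Labels and batches may depend on the inputs, but not on the initialisation. Step $k$, with learning rate $\eta$, performs simultaneously
$$w_j\leftarrow w_j+\eta a_jg_j,\qquad a_j\leftarrow a_j+\eta w_j^\top g_j,\qquad g_j=\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k\cap I_+(w_j)}(y_i-h_\theta(x_i))\,x_i.$$

**Lemma 9.** *Suppose that $d>1$, that $x_i^\top x_k>0$ for all $i,k$, and that $\lambda>0$. For almost every $\eta>0$, almost surely $J_0=\{j:|a_j^t|=\|w_j^t\|\}$.*

**Theorem 10.** *Under Assumption 2, let $m\ge d^C$ and let $\lambda>0$ be arbitrary. For almost every $\eta>0$, the spectral stage can be run given only $\theta^t$, $n$, $K$ and the parameters $v^*,\rho$ of the input distribution. With probability $1-o(1)$, its outputs can be indexed so that*
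$$\max_i\bigl\|v^*+\sqrt\rho\,\widehat\xi_i-x_i\bigr\|=O(d^{-1/3}).$$

For comparison, distinct inputs are at distance about $\sqrt{2\rho}$. This theorem does not use Proposition 1, and holds whether or not the training converges.

## 9 Conclusion

We showed that an implicit bias to the simplest possible predictor does not protect the training inputs. In the setting of CEL, the neurons that carry the predictor permit no exact recovery, whereas the dead ones expose the extreme rays of the data.

Our impossibility results concern exact recovery only, and we have not determined how well the inputs can be approximated below width $2nd$. The exponent $C$ is large and not optimised, so it is open whether efficient recovery is possible near the threshold. Finally, Lemma 9 tests an equality of real numbers and relies on the balanced initialisation. A version for finite precision and independently initialised layers would be of practical interest.

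## Appendix A. Related work

**Deactivation.** The deactivation of neurons from small initialisations was established by Boursier et al. (2022), CEL, and Min et al. (2024), as a step towards convergence. Proposition 1 is due entirely to CEL. Our addition is the study of the distribution of the end points and of the information they carry.

**Width and reconstruction.** The closest quantitative result is by Iurada et al. (2025). For $n=O(d)$ and $\omega(nd\log^2d)$ random features, they showed that any $n$ points whose features span the training features are each close to a training input. That result takes the feature span as given, and is a sufficient condition for approximate recovery. Tansley et al. (2026) obtained finite-width guarantees for random features from the initial and trained parameters. Theorem 5 has both layers trained and the initialisation secret, allows any polynomial $n$, and gives matching upper and lower bounds for exact recovery.

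**Optimality conditions.** Haim et al. (2022), Smorodinsky et al. (2024) and Shen et al. (2026) start from stationarity equations that involve the individual inputs, and arXiv:2612.09583 studies such equations under weight decay. In our setting there is no regulariser and all residuals vanish, so the leak comes from the trajectory. The adversary in Theorem 3(2) is the informed adversary of Balle et al. (2022).

**Borrowed techniques.** Recovering a hyperplane from points on it is central to model extraction (Carlini et al., 2020), where the roles of inputs and neurons are the reverse of ours. Neurons that are active on a single input are exploited in attacks on gradients (Boenisch et al., 2023), as are Hermite tensors (Wang et al., 2023). Random contraction is Jennrich's method (see Leurgans et al., 1993). Moments have been used to learn simplices (Anderson et al., 2013) and half-space truncations (Liu et al., 2026). The drift of the balance under gradient descent was analysed by Du et al. (2018).

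## Appendix B. Proof for the positions of the neurons

*Proof of Lemma 2.* We consider only regular runs of the given type. The time $T_1$ does not depend on the initialisation, and $W^{T_1}$ belongs to
$$\mathcal Y=(\mathbb R^d)^{J_+}\times\prod_{j\in J_-}x_{\iota_j}^\perp\times(\mathbb R^d)^{J_0},\qquad\dim\mathcal Y=md-|J_-|.$$

*Up to time $T_1$.* We show that $W^{T_1}$ almost surely avoids any given null subset of $\mathcal Y$.

List the crossings from Proposition 1(3) as pairs $(j_1,i_1),\dots,(j_q,i_q)$ of a neuron and an input, at times $t_1\le\dots\le t_q$, breaking ties arbitrarily. There are finitely many possible lists, so we may fix one. Call the last crossing of a neuron in $J_-$ *fatal*.

The list and the type determine the active sets $S_1,\dots,S_m$ after $k$ crossings. Substituting them into (1), including inside the residuals, gives the vector field
$$F_k(W)_j=\frac{s_j\|w_j\|}n\sum_{i\in S_j}\Bigl(y_i-\sum_{j':\,i\in S_{j'}}s_{j'}\|w_{j'}\|w_{j'}^\top x_i\Bigr)x_i .$$
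It is smooth wherever all neurons are non-zero. Let $\Psi_k$ be its local flow.

Now treat $(W,t_1,\dots,t_q)\in\mathcal Y\times\mathbb R^q$ as free variables. Put $t_0=0$, $t_{q+1}=T_1$, $W_{q+1}=W$, and
$$W_k=\Psi_k^{\,t_k-t_{k+1}}(W_{k+1})\qquad(k=q,\dots,0).$$
These are smooth functions on an open set. For an actual run, $W_k$ is the state at time $t_k$, and in particular $W_0$ is the initialisation.

For each non-fatal $k$, let $E_k=x_{i_k}^\top(W_k)_{j_k}$. It does not depend on $t_1,\dots,t_{k-1}$, and
$$\partial E_k/\partial t_k=x_{i_k}^\top F_k(W_k)_{j_k}.$$
For an actual run, $E_k=0$ and this derivative is non-zero. Indeed, the set $S_{j_k}$ is non-empty and all inner products of inputs are positive. The residuals in $F_k(W_k)$ are the true ones, because the prescribed sets differ from the true active sets only where the pre-activation is zero. They are positive by Proposition 1(2).

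Let $\mathcal S$ be the set on which all these $E_k$ vanish and all these derivatives are non-zero. On $\mathcal S$, the Jacobian of $(E_k)$ with respect to the non-fatal times is triangular and invertible. By the implicit function theorem, $\mathcal S$ is a manifold on which $W$ and the $|J_-|$ fatal times are local coordinates. Its dimension is therefore $md$.

The points of $\mathcal S$ whose $W$ lies in a given null subset of $\mathcal Y$ form a null set. Its image under the smooth map $W_0:\mathcal S\to\mathbb R^{md}$ is null too, and contains all the initialisations in question. Since the initialisation has a density, the claim follows.

*After time $T_1$.* The neurons outside $J_+$ are fixed, and those in $J_+$ follow the smooth system
$$\dot w_j=\|w_j\|H(v^*-v),\qquad v=\sum_{j\in J_+}\|w_j\|w_j.$$
The derivative $Dv$ has the invertible blocks $\|w_j\|(I+\overline w_j\overline w_j^\top)$. Hence $\mathcal V$ is a manifold of equilibria of codimension $d$.

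At a point of $\mathcal V$, the Jacobian of the system is $-PH\,Dv$, where $P$ stacks the blocks $\|w_j\|I$. Its non-zero eigenvalues are those of
$$-Dv\,PH=-\Bigl(\sum_{j\in J_+}\|w_j\|^2(I+\overline w_j\overline w_j^\top)\Bigr)H.$$
Both factors are positive-definite, so there are $d$ such eigenvalues and they are negative.

We use the following standard fact (Falconer, 1983). If all the eigenvalues transverse to a manifold of equilibria of a smooth system have negative real parts, then the map $\Pi$ that sends a point to the limit of its trajectory is defined and continuously differentiable on a neighbourhood $U$ of the manifold, with values in the manifold. Since $\Pi$ is the identity on $\mathcal V$, we may shrink $U$ so that $\Pi:U\to\mathcal V$ is a submersion.

By Proposition 1(4), every regular run is in $U$ at time $T_1+k$ for some integer $k$. Hence $W^\infty$ is the image of $W^{T_1}$ under one of countably many submersions from open subsets of $\mathcal Y$ to $\mathcal Z$. Preimages of null sets under submersions are null, so the first part completes the proof. ∎

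## Appendix C. Proofs for the exposed and hidden inputs

*Proof of Theorem 3.* For part 1, fix the dataset, a type, and $d$ neurons with negative signs. By Lemma 2, their joint law on the runs of that type is absolutely continuous on a product $L_1\times\dots\times L_d$, where each $L_k$ is either $\mathbb R^d$ or some $x_i^\perp$.

Since $\dim L_k\ge d-1$, we can choose linearly independent vectors from $L_1,\dots,L_{d-1}$ one at a time, starting from any non-zero vector. Unless all the $L_k$ are the same hyperplane, we can also choose a $d$th:

- if some factor is $\mathbb R^d$, we place it last;
- otherwise we order the factors so that $L_1\ne L_d$, and take the first vector outside $L_d$, so that the first $d-1$ vectors do not span $L_d$.

A non-zero polynomial vanishes only on a null set. Hence, almost surely, either the $d$ neurons are linearly independent, or they all witness the same $x_i$ and span $x_i^\perp$. There are finitely many types and choices of neurons, so part 1 follows.

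For part 2, condition on the other inputs and on the randomness of the estimator. Fix a type with $N_i=k\le d-2$, so that $\widehat x$ becomes a function of $W^\infty$. The manifold $\mathcal Z$ depends on $x_i$ only through $u=\overline x_i$, and we denote it by $\mathcal Z_u$. By Lemma 2, it suffices to show that $\{W\in\mathcal Z_u:\widehat x(W)=u\}$ is null for almost every unit $u$.

Consider an auxiliary experiment. Draw $u$ uniformly, and then draw the $k$ witnesses as independent standard Gaussians in $u^\perp$. Draw the remaining coordinates of $W$ independently of these, from a fixed law equivalent to the volume on their factors. Given $u$, the law of $W$ is equivalent to the volume on $\mathcal Z_u$.

The joint law of $u$ and the witnesses is invariant under orthogonal maps. So, given $W$, the vector $u$ is uniform on the unit sphere of the orthogonal complement of the witnesses. That complement has dimension $d-k\ge2$, so this law has no atoms. Hence $\widehat x(W)=u$ has probability zero in the experiment, and Fubini's theorem gives the claim.

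For part 3, use the same experiment with any $k$. The coordinates outside $J_-$ are independent of $u$, so again the probability is zero. ∎

*Proof of Proposition 4.* A witness of $x_i$ has negative inner products with all the other inputs, and hence with every non-zero vector in their cone. This proves part 1.

For part 2, separation gives a vector $u$ with $u^\top x_i>0\ge u^\top x_k$ for all $k\ne i$. Subtracting a small multiple of $v^*$ makes all the inequalities strict, so $\kappa_i>0$.

Let $u$ now attain $\kappa_i$, and put $t=\sqrt{2\ln(4n)}$ and $b=(t/\kappa_i)u$. The symmetric set $G=\{z:\max_k|z^\top\overline x_k|<t\}$ has Gaussian measure at least $1-2ne^{-t^2/2}=1/2$. Every $z\in G+b$ satisfies $I_+(z)=\{i\}$, and
$$\Pr[z\in G+b]=e^{-\|b\|^2/2}\,\mathbb E\bigl[\mathbf 1_G(z)\cosh(b^\top z)\bigr]\ge\tfrac12(4n)^{-1/\kappa_i^2}.$$
In a regular run, each such neuron with a negative sign witnesses $x_i$. The number of these neurons is binomial with mean at least $2d$, and the Chernoff bound applies.

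For part 3, $|J_-|$ is binomial with mean at least $m/4\ge2nd$. It is therefore at least $nd$, except with probability $e^{-nd/4}$. It remains to note that $\sum_iN_i=|J_-|$. ∎

## Appendix D. Proofs for the threshold

Fix a dataset that satisfies (2) and Assumption 1, with $\rho<1$ and $d$ large. All estimates are uniform over such datasets and over $i$.

Call $z$ *tame* if $|z^\top v^*|$ and all $|z^\top x_k|$ are at most $\ln d$. A standard Gaussian vector fails to be tame with probability $d^{-\omega(1)}=o(1/n)$. Let $\zeta_k(z)=z^\top(x_k-y_kv^*)$.

**Lemma 11.** *In a regular run, if $j$ witnesses $x_k$ and $z_j$ is tame, then $\zeta_i(z_j)-\zeta_k(z_j)\le12\beta\ln d$ for all $i$.*

*Proof.* Integrating (1) gives $w_j^\infty=\lambda(z_j-\sum_lc_lx_l)$, where
$$c_l=\frac1{n\lambda}\int_0^{T_1}\mathbf 1_{l\in I_+(w_j^t)}\,\|w_j^t\|\,r_l^t\,\mathrm dt.$$
Regularity implies $\lambda\le\beta$, so (2) and Proposition 1(2) give $|r_l^t-1|\le3\beta$. In particular $c_l\ge0$. Put $c=\sum_lc_l$.

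The neuron is active on $x_k$ for as long as it moves. Hence
$$c_i\le\frac{1+3\beta}{1-3\beta}\,c_k\le c_k+7\beta c.$$
From $w_j^{\infty\top}x_k=0$ and (2) we get $(1-\beta)c\le z_j^\top x_k\le\ln d$. From $w_j^{\infty\top}(x_i-x_k)\le0$ and (2) we then get
$$z_j^\top(x_i-x_k)\le\rho(c_i-c_k)+2\beta c\le9\beta c\le10\beta\ln d.$$
Finally, $|(y_i-y_k)z_j^\top v^*|\le2\beta\ln d$. ∎

**Lemma 12.** *Let $z\sim\mathcal N(0,I_d)$ and $|b|\le12\beta\ln d$. Let $G_b$ be the event that $\zeta_i-\zeta_k>b$ for all $k\ne i$. Then both $\Pr[G_b]$ and $\Pr[G_b,\ z^\top x_i>0]$ equal $(1+o(1))/n$.*

*Proof.* By (2), $\operatorname{Cov}(\zeta_k,\zeta_l)=\rho\mathbf 1_{k=l}+O(\beta)$. So the $n-1$ differences $\zeta_i-\zeta_k$ have variances $2\rho+O(\beta)$ and correlations $\frac12+O(\beta)$.

Slepian's inequality states that orthant probabilities of standardised Gaussian vectors are non-decreasing in the correlations. Hence $\Pr[G_b]$ lies between two probabilities of the form
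$$\Pr\bigl[\sqrt r\,g_0-\sqrt{1-r}\,g_k>b'\text{ for all }k\in[n-1]\bigr]=\Pr\Bigl[\max_{k\in[n-1]}g_k<ag_0+b''\Bigr].$$
Here the $g_k$ are independent standard normals, $r=\frac12+O(\beta)$, $a=1+O(\beta)$, and $b',b''=O(\beta\ln d)$.

On $[-\ln d,\ln d]$, the ratio of the densities of $ag_0+b''$ and $g_0$ is $\exp(O(\beta\ln^2d))=1+o(1)$. Both variables fall outside that interval with probability $o(1/n)$. By symmetry, $\Pr[\max_{k\in[n-1]}g_k<g_0]=1/n$, so the first assertion follows.

For the second, fix $M>0$. Slepian's inequality with a common correlation $r=\Theta(\beta)$ gives, for a constant $M'$,
$$\Pr\Bigl[\max_k\zeta_k\le M+1\Bigr]\le\Pr[\sqrt r\,g_0<-1]+\Phi(M')^n=o(1/n).$$
On $G_b$ we have $\zeta_i\ge\max_k\zeta_k-1$. Hence $\Pr[G_b,\ \zeta_i>M]=(1+o(1))/n$.

The variable $z^\top v^*$ is independent of all the $\zeta_k$. If it exceeds $-M/2$ and $\zeta_i>M$, then $z^\top x_i=\zeta_i+y_iz^\top v^*>0$. Thus $\liminf n\Pr[G_b,\ z^\top x_i>0]\ge\Phi(M/2)$, and we let $M\to\infty$. ∎

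*Proof of Theorem 5.* Put $b=12\beta\ln d$. Among the neurons with $s_j=-1$:

- let $N_i^-$ count those for which $z_j$ is tame, lies in $G_b$, and satisfies $z_j^\top x_i>0$;
- let $N_i^+$ count those for which $z_j$ lies in $G_{-b}$ or is not tame.

By Lemma 11, $N_i^-\le N_i\le N_i^+$ almost surely on $\mathcal E$. By Lemma 12, both bounds are binomial with mean $(1+o(1))m/(2n)$.

If $m\ge(2+\epsilon)nd$, then Chernoff and union bounds give $N_i^-\ge d$ for all $i$, except with probability $ne^{-\Omega(d)}$. Part 1 follows from Theorem 3(1).

If $m\le(2-\epsilon)nd$, then they likewise give $N_i^+\le d-2$ for all $i$. Part 2 follows by averaging over the dataset and applying Theorem 3(2) to each input and each entry of the list. ∎

## Appendix E. Proofs for the efficient reconstruction

By (2), we have $\xi_i^\top\xi_k=\rho\mathbf 1_{i=k}+O(\beta)$. A vector $u-fv^*$ with $u\in V$ is active on $x_i$ if and only if $u^\top\xi_i>f$. Put $\alpha=d^{-A(1+1/\rho)}$.

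*Proof of Lemma 6.* Imagine that the lengths of all $m$ vectors $z_j$ are resampled. The results are independent standard Gaussians with unchanged active sets, so $\widehat{\mathsf T}$ is an average of $m$ independent, identically distributed tensors.

*The expectation.* Let $u-fv^*$ be standard Gaussian, and let $\nu$ be the number of inputs on which it is active. Since $u$ and $f$ are independent and $\mathbb E\,\mathsf{He}(u)=0$,
$$\mathbb E\widehat{\mathsf T}=-\mathbb E[\mathbf 1_{f\ge\tau}\mathbf 1_{\nu=0}\,\mathsf{He}(u)]=\mathbb E[\mathbf 1_{f\ge\tau}\mathbf 1_{\nu\ge1}\,\mathsf{He}(u)].$$
Let $\mathsf T$ be the last expression with $\nu$ in place of $\mathbf 1_{\nu\ge1}$.

For a unit $e\in V$, integration by parts gives $\mathbb E[\mathbf 1_{u^\top e>t}\,\mathsf{He}(u)]=\mathrm{He}_{p-1}(t)\phi(t)\,e^{\otimes p}$, where $\mathrm{He}_{p-1}$ is the monic Hermite polynomial. Hence
$$\mathsf T=\sum_i\alpha_i\,\overline\xi_i^{\,\otimes p},\qquad\alpha_i=\int_\tau^\infty\mathrm{He}_{p-1}\Bigl(\frac f{\|\xi_i\|}\Bigr)\,\phi\Bigl(\frac f{\|\xi_i\|}\Bigr)\,\phi(f)\,\mathrm df=\alpha\,d^{o(1)}>0.$$

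*The error.* We have $0\le\nu-\mathbf 1_{\nu\ge1}\le n\mathbf 1_{\nu\ge2}$. Since $\|\xi_i+\xi_k\|^2=2\rho+o(1)$ for $i\ne k$,
$$\Pr[f\ge\tau,\ \nu\ge2]\le\Pr[f\ge\tau]\sum_{i<k}\Pr[u^\top(\xi_i+\xi_k)>2\tau]\le n^2d^{-A-2A/\rho+o(1)}.$$

In the Frobenius norm, $\mathbb E\|\mathsf{He}(u)\|^2\le p!\,d^p$. Also $\|\mathsf{He}(u)\|=O(d^{p/2})$ when $\|u\|\le2\sqrt d$, because $\mathsf{He}(u)$ is a signed sum of boundedly many tensor products of copies of $u$ and of the identity. By Cauchy–Schwarz, the event $\|u\|>2\sqrt d$ contributes only $e^{-\Omega(d)}$. By the choices of $A$ and $C$, it follows that
$$\|\mathbb E\widehat{\mathsf T}-\mathsf T\|\le\alpha\,d^{3K+p/2-A/\rho+o(1)}=o(\alpha d^{-D}),$$
$$\mathbb E\|\widehat{\mathsf T}-\mathbb E\widehat{\mathsf T}\|^2\le4\,p!\,d^p/m=o(\alpha^2d^{-2D}).$$
So $\|\widehat{\mathsf T}-\mathsf T\|\le\alpha d^{-D}$ with probability $1-o(1)$.

*The decomposition.* Put $\mu_i=\alpha_i\,g^\top\overline\xi_i$. Each $\mu_i$, and each $\mu_i-\mu_k$ with $i\ne k$, is a centred Gaussian with standard deviation $\alpha d^{o(1)}$. By a union bound, with probability $1-o(1)$ we have, for all $i\neq k$,
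$$|\mu_i|,\ |\mu_i-\mu_k|\ge\alpha d^{-2K-1},\qquad|g^\top\overline\xi_i|\ge d^{-K-1},\qquad\|g\|\le2\sqrt d.$$

The contraction of $\mathsf T$ with $g$ is $R\operatorname{diag}(\mu)R^\top$, where $R$ has the columns $\overline\xi_i^{\,\otimes\ell}$. In the operator norm, $\|R^\top R-I\|\le n\,O(\beta)^\ell\le d^{-D}$. The polar factor $Q$ of $R$ therefore has orthonormal columns and satisfies $\|R-Q\|\le d^{-D}$. Consequently
$$\|\widehat M-Q\operatorname{diag}(\mu)Q^\top\|\le2\sqrt d\,\alpha d^{-D}+3d^{-D}\max_i|\mu_i|\le\alpha d^{1-D}.$$

By Weyl's inequality, the $n$ selected eigenvalues correspond to the $\mu_i$ and have the same signs. By the Davis–Kahan theorem, their eigenvectors are within $O(d^{2K+2-D})=O(d^{-K-2})$ of $\pm\overline\xi_i^{\,\otimes\ell}$.

As a matrix, $\overline\xi_i^{\,\otimes\ell}$ has rank 1 and singular value 1. So the computed left singular vector is within $O(d^{-K-2})$ of $\pm\overline\xi_i$. This error changes the inner product with $g$ by $O(d^{-K-3/2})$, which is less than $|g^\top\overline\xi_i|$. Since $\alpha_i>0$, the orientation is chosen correctly. ∎

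*Proof of Lemma 7.* Fix a dataset that satisfies (2), and an index $i$. Write $z_j=-f_jv^*+b_j\overline\xi_i+u_j'$, with $u_j'$ orthogonal to $v^*$ and $\xi_i$. Call $j$ *special* if
$$s_j=-1,\qquad\tau\le f_j\le\tau+1,\qquad0<b_j\|\xi_i\|-f_j<1.$$
This has probability $\alpha d^{o(1)}$. So, except with probability $e^{-\Omega(d^2)}$, there are at least $d^2$ special neurons. Keep the first $d^2$. Their components $u_j'$ are independent standard Gaussians in dimension $d-2$. Except with probability $o(1/n)$, they have the following three properties.

(a) Each kept $z_j$ is active on $x_i$ only. Indeed, for $k\ne i$ we have $z_j^\top(v^*+\xi_k)\le1-\tau+u_j'^\top\xi_k$, and $\|\xi_k\|\le1$. This is non-negative with probability at most $d^{-A+o(1)}$, and $A>2K+2$.

(b) Each kept $z_j$ has length at most $2\sqrt d$.

(c) For every $e'$ orthogonal to $v^*$ and $\xi_i$, some kept $j$ satisfies $u_j'^\top e'\ge\|e'\|$. Indeed, these half-spaces have measure at least $1-\Phi(1)$, and their VC dimension is less than $d$. By the Vapnik–Chervonenkis inequality, $d^2$ samples meet all of them except with probability $e^{-\Omega(d^2)}$.

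By a union bound, we may assume (a)–(c) for all $i$, and that the run is regular.

By (a) and Proposition 1(3), a kept neuron moves along $-x_i$ until it reaches $x_i^\perp$. Thus $w_j^\infty/\lambda$ is the orthogonal projection $z_j-c_j(v^*+\xi_i)$ of $z_j$ onto $x_i^\perp$, where $0<c_j<1$. Its length is at most $2\sqrt d$ by (b). Its component in $V$ is $b_j'\overline\xi_i+u_j'$, where $b_j'=b_j-c_j\|\xi_i\|\in[1,\ln d]$.

The point $\xi_i$ is feasible for (3), since all neurons with negative signs end inactive. Suppose that $\xi_i+e$ violates each constraint by at most $\epsilon\ge0$, and that $\widehat\xi_i^{\,\top}e\ge-\epsilon$. Write $e=e_0\overline\xi_i+e'$ with $e'\perp\xi_i$. The constraint of the neuron given by (c) implies
$$b_j'e_0+\|e'\|\le2\sqrt d\,\epsilon.$$

If $e_0\ge0$, then $\|e\|\le2\sqrt d\,\epsilon$. If $e_0<0$, then
$$\|e\|\le2\sqrt d\,\epsilon+(1+\ln d)|e_0|\qquad\text{and}\qquad|e_0|\le\epsilon+\|e\|/d,$$
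where the second inequality follows from $-\epsilon\le\widehat\xi_i^{\,\top}e\le e_0+\|e\|/d$. In both cases, $\|e\|\le d\epsilon$ for large $d$. The case $\epsilon=0$ shows that $\xi_i$ is the unique solution. ∎

*Proof of Theorem 8.* It remains to obtain $v^*$, and the neurons of $J_0$ with positive signs, from $\theta^\infty$.

In a regular run, $\sum_{j\in J_+}\|w_j^\infty\|^2\ge1$ by Proposition 1(4). By (1), the other neurons never grow, so their lengths are at most $\lambda\Delta<m^{-1/2}$. Hence the longest neuron is in $J_+$.

Neurons in $J_+$ are within angle $\pi/16$ of $v^*$. All others are inactive on $x_1$, so their angles with $v^*$ exceed $\pi/4$. Thus $J_+$ consists exactly of the neurons within angle $\pi/8$ of the longest one.

This gives $v^*=\sum_{j\in J_+}a_j^\infty w_j^\infty$. The remaining neurons with positive last-layer weights are those of $J_0$, and they have not moved. By Lemmas 6 and 7, the two stages return all the $\xi_i$, and we output the normalisations of $v^*+\xi_i$. ∎

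## Appendix F. Proofs for gradient descent

*Proof of Lemma 9.* Neurons in $J_0$ never move, so they stay balanced. A neuron outside $J_0$ is unchanged until it is first active on an input of the current batch. This happens at some step, because the batches cover $[n]$.

Fix arbitrary sets $S_j^k\subseteq\mathcal B_k$, for $j\in[m]$ and $k\in[t]$. Run the iteration with these in place of the active sets, both in $g_j$ and in $h_\theta$. The iterates are then polynomials in $\eta$, and each step changes $\|w_j\|^2-a_j^2$ by
$$\eta^2\bigl(a_j^2\|g_j\|^2-(w_j^\top g_j)^2\bigr).$$
So the final value of $\|w_j\|^2-a_j^2$ is a polynomial $P_j(\eta)$ whose coefficient of $\eta^2$ is
$$\sum_{k=1}^t\Bigl(\|w_j^0\|^2\|g_j^k\|^2-(w_j^{0\top}g_j^k)^2\Bigr).$$
Here $g_j^k$ is evaluated at the initial parameters, with the sets of step $k$. Each term is non-negative, and it vanishes only if $g_j^k\in\mathbb Rw_j^0$.

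Suppose $S_j^k\ne\emptyset$, and write $w_j^0=r\omega$ with $r>0$ and $\|\omega\|=1$. Then
$$|\mathcal B_k|\,g_j^k=q-s_jr^2G\omega,\qquad G=\sum_{i\in S_j^k}x_ix_i^\top,$$
where $q$ does not depend on $w_j^0$.

The Gram matrix of these inputs has positive entries. By Perron's theorem, the largest eigenvalue of $G$ is simple, so $G$ is not a multiple of the identity. Hence $G\omega\notin\mathbb R\omega$ for almost every $\omega$. For each such $\omega$, at most one $r$ gives $g_j^k\in\mathbb R\omega$. Thus $P_j$ is almost surely a non-zero polynomial.

There are finitely many choices of the sets, and for each $\eta$ the true run agrees with one of them. So, almost surely, for all but finitely many $\eta$, every neuron outside $J_0$ ends unbalanced. Fubini's theorem exchanges the quantifiers, and it does so equally when the data are random. ∎

*Proof of Theorem 10.* With probability $1-o(1)$ the inputs satisfy (2), and so have positive inner products. By Lemma 9, the balanced neurons of $\theta^t$ with positive last-layer weights are exactly the vectors $\lambda z_j$ with $j\in J_0$ and $s_j=1$. Lemma 6 therefore applies. Finally,
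$$x_i=(v^{*\top}x_i)\bigl(v^*+\|\xi_i\|\,\overline\xi_i\bigr),$$
where $v^{*\top}x_i=1+O(\beta)$ and $\|\xi_i\|=\sqrt\rho+O(\beta)$. ∎
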